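# Bandit Problems with Infinitely Many Arms and an Unknown Prior on [0, b]

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinitely many Bernoulli arms have success probabilities drawn independently from an unknown distribution on $[0,b]$. The horizon $n$ and the bound $b\in(0,1)$ are known, and regret is the expected shortfall from $nb$ successes. Let $V$ be the least regret attainable when the distribution is known. For each $\varepsilon>0$ we give a nonrecalling strategy whose regret, for every distribution, is at most
$$V\big\{(1+\varepsilon)L\big(\sqrt n/\max(V,1)\big)+C\big\},$$
where $L(z)=\ln\ln\max(z,e)$ and $C$ depends only on $b$ and $\varepsilon$. The iterated logarithm and its coefficient 1 cannot be improved. Thus ignorance of the prior costs a bounded factor whenever $V\ge\sqrt n$, and a factor asymptotic to $\ln\ln n$ in the worst case.

## 1. Introduction.

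A decision maker has $n$ trials and an unlimited supply of Bernoulli arms. The success probabilities $p_1,p_2,\dots$ are unobserved, independent and identically distributed, and none exceeds a given number $b$. Call $x_i=b-p_i$ the *gap* of Arm $i$, and let $F$ be its distribution function. A strategy $\sigma$ chooses an arm at each trial in the light of the earlier outcomes, possibly at random. It is *nonrecalling* if it never returns to an arm it has left. We may assume that only Arms $1,\dots,n$ are used.

If Arm $i$ is used $N_i$ times, the *regret* of $\sigma$ and the *Bayes regret* are
$$R_n(\sigma,F)=E\sum_i x_iN_i,\qquad V_n(F)=\min_\sigma R_n(\sigma,F).$$
The expected failure proportion is $1-b+R_n(\sigma,F)/n$.

Berry, Chen, Zame, Heath and Shepp (1997) studied this problem for known $F$. They pointed out that $b<1$ differs in kind from $b=1$, because even the best arms keep failing. They also raised, and set aside, the hierarchical problem in which $F$ must be learned from the arms. We treat that problem for $b<1$ by asking how close a single strategy can come to $V_n(F)$ for all $F$ at once.

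Herschkorn, Peköz and Ross (1996) attain the best limiting success proportion without knowing $F$, but that criterion does not distinguish among regrets of order $o(n)$. For $b=1$ and power-law tails, Bonald and Proutière (2013) and Chan and Hu (2018) attain $V_n(F)$ asymptotically by using the tail of $F$. Chan and Hu also propose a prior-free rule and analyze an idealized version of it. Wang, Audibert and Munos (2008) allow $b<1$, but their strategies use the tail exponent, and their upper and lower bounds differ by logarithmic or larger factors. For $b<1$ we know of no earlier strategy shown to be within an iterated logarithm of $V_n(F)$ for every $F$.

Our main result, Theorem 3, gives a strategy $\sigma$, depending only on $n$, $b\in(0,1)$ and $\varepsilon$, such that
$$R_n(\sigma,F)\le V_n(F)\left\{(1+\varepsilon)L\left(\frac{\sqrt n}{\max(V_n(F),1)}\right)+C\right\}\tag{1}$$
for all $F$. No smoothness or tail condition is needed. For every power-law tail, including success probabilities uniform on $[a,b]$, the factor in braces stays bounded. Theorem 4 shows that the leading term is necessary at every level of Bayes regret from 1 to $o(\sqrt n)$. By averaging, (1) also gives a guarantee under every prior on $F$.

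Several ideas come from elsewhere. Reduction to a stopping problem for one arm is the calibration idea of Bradt, Johnson and Karlin (1956) and Gittins (1989). Farrell (1964) found the iterated logarithm in testing against alternatives at an unknown distance, and Chen and Li (2015) counted the scales at which a test can be fast. Dividing an error probability among scales in proportion to their cost underlies the gap-entropy conjecture of Chen and Li (2016) for identifying the best of finitely many arms. For its resolution see Aronow, Kallus and Lopatto (2026) and Yao, Zhao and Zhou (2026). In that problem the competitor must be correct on every instance. Ours is unconstrained: it may recall arms, and it may discard good arms with probability near 1.

The assumptions fit a search in which the best attainable success rate is known but the composition of the pool of candidates is not. Some knowledge of $b$ is indispensable, as Section 5 shows. We do not treat unknown horizons, and we make no attempt to keep $C$ small.

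Section 2 bounds what can be done when $F$ is known. Section 3 constructs the strategy and proves (1). Section 4 proves the matching lower bounds, and Section 5 considers unknown $b$.

## 2. Known prior distribution.

Fix $b\in(0,1)$ and $\varepsilon\in(0,1/4]$. Unless stated otherwise, $C$ denotes a constant depending only on $b$ and $\varepsilon$, which may change from line to line. The constant in $O(\varepsilon)$ is absolute. We write $P_x$ and $E_x$ for an arm with gap $x$.

Let $I(p,p')$ be the Kullback–Leibler divergence between Bernoulli laws, and put
$$K(x)=I(b-x,b),\qquad \kappa(x)=x/K(x).$$
Since $K$ is convex, $\kappa$ is decreasing. We use the standard bounds
$$2(p-p')^2\le I(p,p')\le\frac{(p-p')^2}{p'(1-p')},\qquad \frac{b(1-b)}x\le\kappa(x)\le\frac1{2x}.\tag{2}$$
The ratio $I(p,p')/(p-p')^2$ extends to a positive continuous function on $[0,b]\times[b/2,b]$. Hence we can fix $\theta\in(1,2]$ such that
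$$\kappa(x/\theta^2)\le(1+\varepsilon)\kappa(x),\qquad 0<x\le b.\tag{3}$$
Put $g_j=b\theta^{-j}$ for $j\ge1$. The *scale* $k(x)$ of a gap $x>0$ is the least $k$ with $g_k\le x/\theta$. Thus $g_{k(x)}>x/\theta^2$.

We also use Wald's information inequality. Suppose an arm is observed until a bounded stopping time $N$, which may depend on independent auxiliary randomness. If an event determined by this experiment has probabilities $u$ and $v$ under success probabilities $p$ and $p'$, then $I(p,p')$ times the mean of $N$ under $p$ is at least $I(u,v)$. In particular it is at least
$$h(u,v):=u\ln(u/v)-u+v\ \ge\ (\sqrt u-\sqrt v)^2.\tag{4}$$
On $[0,\infty)^2$ the function $h$ is convex and homogeneous, hence subadditive. Moreover,
$$h(u,v)\le d,\quad u\ge u_0>0\quad\Longrightarrow\quad v\ge u_0e^{-1-d/u_0}.\tag{5}$$

The first theorem says, roughly, that even a Bayes strategy pays $\alpha(x)\kappa(x)$ to dispose of an arm with gap $x$, and that $\alpha$ cannot be small at many scales.

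**THEOREM 1.** *Suppose $V=V_n(F)>0$, and let $\gamma=V/n$. Then $F(\gamma)>0$, and there are a function $\alpha$ on $(\gamma,b]$ and positive numbers $w_j$ with $\sum_{j\ge1}w_j\le1$ such that:*

(a) $\displaystyle\int_{x>\gamma}(1-\gamma/x)\,\alpha(x)\kappa(x)\,dF(x)\le VF(\gamma)$;

(b) $\alpha(x)\ge\{1+(nK(x))^{-1/2}\}^{-2}$;

(c) $\ln(1/w_j)\le C+6\alpha(x)+|j-k(x)|$ *for all $j\ge 1$ and $\max(\gamma,n^{-1/2})<x\le b$.*

**PROOF.** Take a deterministic Bayes strategy. Then $\sum_iE(x_i-\gamma)N_i=0$. Given the outcome sequences of the other arms, $N_i$ is a stopping time for Arm $i$, and it is either identically 0 or always positive. Hence some stopping time $\tau$, with $1\le\tau\le n$, satisfies
$$\int(x-\gamma)E_x\tau\,dF(x)\le0.$$
In particular $F(\gamma)>0$. Choose $x_*\in[0,\gamma]$ to maximize $E_x\tau$, and write $P_*,E_*$ for this gap. Put
$$\pi=E_*\tau/n,\qquad \alpha(x)=K(x)E_x\tau/\pi.$$
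Then $\int(x-\gamma)^+E_x\tau\,dF\le\gamma F(\gamma)\pi n$, which is (a).

For $x>\gamma$ we have $I(b-x,b-x_*)\le K(x)$. So every event $G$ determined at time $\tau$ satisfies
$$h(P_x(G),P_*(G))\le\alpha(x)\pi.\tag{6}$$
Let $G$ be the event that $\tau$ is at least an independent uniform variable on $\{1,\dots,n\}$. Then $P_*(G)=\pi$ and $P_x(G)=\pi\alpha(x)/(nK(x))$. By (4),
$$\sqrt{\alpha(x)}\ge1-\sqrt{\alpha(x)/(nK(x))},$$
which is (b).

For (c), fix $A\ge1$. Consider a set of gaps exceeding $\max(\gamma,n^{-1/2})$, with distinct scales, on which $\alpha\le A$. We claim that it has at most $Ce^{5A}$ members.

Write $T(x)=1/K(x)$. Let $y$ be the largest member, and put $T=T(y)$. By (4) and (6), $P_*(\tau>s)\le2P_y(\tau>s)+2A\pi$ for all $s$. Since $E_y\tau\le A\pi T$,
$$P_*(\tau>T)\le4A\pi,\qquad E_*\min(\tau,t)\le4A\pi t\quad(t\ge T).\tag{7}$$

Let $H$ be a sufficiently large constant multiple of $A$. All but $C\ln H$ members $x$ have $T(x)\ge HT$. For such an $x$ put $t=T(x)/H$. Then $T\le t\le n/H$ and $x\le b/2$. From $\pi n\le E_*\min(\tau,t)+nP_*(\tau>t)$ we obtain
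$$P_*(\tau>t)\ge\pi(1-4A/H).$$
Apply Wald's inequality in the reverse direction, at time $\min(\tau,\lfloor t\rfloor)$. As $I(b-x_*,b-x)\le CK(x)$, (7) gives
$$\Big(\sqrt{P_*(\tau>t)}-\sqrt{P_x(\tau>t)}\Big)^2\le CA\pi/H.$$
Also $P_x(\tau>HT(x))\le A\pi/H$ by Markov's inequality. By the choice of $H$, the event
$$G_x=\{T(x)/H<\tau\le HT(x)\}$$
therefore has $P_x(G_x)\ge\pi/4$. Now (5) and (6) give $P_*(G_x)\ge(\pi/4)e^{-1-4A}$.

Every $G_x$ lies in $\{\tau>T\}$, and no outcome belongs to more than $C\ln H$ of them. By (7), the set has at most $C(1+16Ae^{1+4A})\ln H\le Ce^{5A}$ members, as claimed.

Let $\alpha_k$ be the infimum of $\alpha$ over gaps of scale $k$ exceeding $\max(\gamma,n^{-1/2})$, with $\inf\emptyset=\infty$. The claim implies $\sum_ke^{-6\alpha_k}\le C$. Unless (c) is vacuous, we may take
$$w_j=C^{-1}\sum_ke^{-6\alpha_k-|j-k|}.\qquad\square$$

Parts (a) and (b), with (2), give
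$$\int_{x>2\gamma}\min(nx,1/x)\,dF(x)\le CVF(\gamma).\tag{8}$$

**REMARK.** Suppose $F(x)$ is of exact order $x^\beta$ near 0, where $\beta>0$. Then $F(An^{-1/2})\ge2F(n^{-1/2})$ for some $A$ and all large $n$. By (8), either $V>\sqrt n/2$ or $V\ge\sqrt n/(CA)$. So $V_n(F)$ is at least of order $\sqrt n$.

For success probabilities uniform on $[a,b]$, (8) gives more. If $V\le n^{3/4}$, its left side is at least of order $\ln n$ and its right side is of order $V^2/n$. Thus $V_n(F)/\sqrt n\to\infty$, and the bounds stated in Theorems 8–10 of Berry et al. (1997) cannot hold when $b<1$.

## 3. Unknown prior distribution.

We test each arm at many scales and discard it when any test rejects. The significance levels must have a small sum, while a test at scale $j$ and level $\delta_j$ costs about $\kappa(g_j)\ln(1/\delta_j)$. The best levels depend on $F$. We learn them by raising the level at scales where earlier arms were discarded, much as Laplace's rule of succession is used in adaptive coding.

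Fix a constant $B\ge2/\varepsilon^2$ such that
$$I(b-x,b-y)\ge K(x)/(1+\varepsilon),\qquad 0\le y\le x/B,\quad 0<x\le b.\tag{9}$$
This is possible by the continuity noted before (3). Lemma 1 places one further lower bound on $B$.

For $r\ge\sqrt n$, the *$r$-screening strategy* is defined as follows. Let $J$ be the largest $j$ with $g_j\ge Br/n$. If there is no such $j$, use Arm 1 throughout. Otherwise use the arms in order, giving each a *label* in $\{1,\dots,J\}$ when it is left. Put
$$\phi(s)=s\{2+|\ln(s/r)|\}^{1+\varepsilon}.$$
Before starting an arm, compute for $j\le J$
$$W_j=\frac{1+\#\{\text{earlier arms with label }j\}}{g_j},\qquad S_j=W_1+\dots+W_j,$$
$$\delta_j=\frac{W_j}{B\phi(S_j)},\qquad t_j=\left\lceil\frac{(1+\varepsilon)\ln(1/\delta_j)}{K(g_j)}\right\rceil.$$
The arm's *deficit* $D_t$ is $bt$ minus its number of successes in its first $t$ trials. Leave the arm at the first time $\tau$ at which either $\tau=n$ or
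$$D_\tau\ge U(\tau),\qquad\text{where } U(t)=\min_{j\le J}g_j\max(t,t_j).$$
Its label $\ell$ is the least $j$ with $t_j\ge\tau$, or $J$ if there is none.

The slope of $\ln\phi(s)$ as a function of $\ln s$ lies in $[0,2]$. In particular $\phi$ is increasing, so after any history
$$\sum_j\delta_j\le\frac1B\int_0^\infty\frac{ds}{\phi(s)}\le\frac2{\varepsilon B}\le\varepsilon.\tag{10}$$

**LEMMA 1.** *If $B$ is large enough in terms of $b$ and $\varepsilon$, the following hold for an arm with gap $x$, conditionally on all earlier arms.*

(i) *If $x\le r/n$, then $P_x(\tau=n)\ge1-\varepsilon$.*

(ii) *If $x>0$, then $E_x\kappa(g_\ell)\le(1+2\varepsilon)\kappa(x)$ and $E_x\{|\ell-k(x)|\,\kappa(g_\ell)\}\le C\kappa(x)$.*

(iii) $(x-g_J)E_x\tau\le2+(1+\varepsilon)E_x\{\kappa(g_\ell)\ln(1/\delta_\ell)\}$.

**PROOF.** (i) The likelihood ratio of gap $g_j$ against gap $x$ is $\exp(\lambda D_t-\psi t)$, where $\lambda>0$,
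$$\psi=\ln E_xe^{\lambda D_1}\ge0,\qquad \lambda g_j-\psi=I(b-g_j,b-x).$$
If $D_t\ge g_j\max(t,t_j)$, its logarithm is at least $t_jI(b-g_j,b-x)$. By (9), this is at least $\ln(1/\delta_j)$. A nonnegative martingale of mean 1 reaches $1/\delta_j$ with probability at most $\delta_j$. Now use (10).

(ii) Put $k=k(x)$. If $\ell>j$, then $\tau>t_j$, and so $D_{t_j}<g_jt_j$. For $j\ge k$, Hoeffding's inequality bounds the probability of this by $\exp\{-2t_j(x-g_j)^2\}$. By (2) and (10), $t_j\ge b(1-b)\ln(\varepsilon B/2)/g_j^2$. Hence
$$P_x(\ell>k+m)\le(\varepsilon B/2)^{-c_0\theta^{2m}},\qquad m\ge0,$$
where $c_0=2b(1-b)(1-1/\theta)^2$. Also, for every $j$,
$$\kappa(g_j)\le\frac{\theta^{j-k+2}}{2b(1-b)}\,\kappa(x).\tag{11}$$
So for large $B$ the event $\ell>k$ contributes at most $\varepsilon\kappa(x)$ to either expectation. On $\ell\le k$, use (3) for the first expectation. For the second, use (11) and the boundedness of $m\theta^{-m}$.

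(iii) The boundary $U$ is nondecreasing and the increments of $D$ are less than 1. Thus
$$D_\tau\le U(\tau)+1\le g_\ell t_\ell+g_J\tau+1.$$
Take expectations, using $E_xD_\tau=xE_x\tau$ and the definition of $t_\ell$. $\square$

The next theorem shows that screening works when $r$ is at least twice the Bayes regret.

**THEOREM 2.** *Suppose $r\ge\sqrt n$ and $0<V=V_n(F)\le r/2$. Put $\bar V=\max(V,1)$. The regret of the $r$-screening strategy is at most*
$$V\{(1+O(\varepsilon))L(r/\bar V)+C\}+C\min(r,Vr^2/n).$$

**PROOF.** Prolong the strategy beyond the horizon until it finishes with Arm $Q$, the first arm having $x_Q\le r/n$ and $\tau_Q=n$. The actual trials form an initial segment of the prolonged experiment. By Lemma 1(i), each arm ends that experiment with conditional probability at least
$$s=(1-\varepsilon)F(r/n)\ge(1-\varepsilon)F(\gamma)>0.$$
Hence $EQ\le1/s$. After any completed arm, the conditional expected number of further arms is also at most $1/s$.

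Call a gap *large* if it exceeds $x^\circ=\theta B^2r/n$. Within the horizon, arms whose gaps are not large cost at most $nx^\circ\le Cr$. We need a second bound for them. Those with gap at most $2\gamma$ cost at most $2V$. For $x\le x^\circ$ we have $nx\le C(r^2/n)\min(nx,1/x)$. By (8), the rest therefore cost at most
$$s^{-1}\int_{2\gamma<x\le x^\circ}nx\,dF\le CVr^2/n.$$
This accounts for the last term in the theorem. If $J$ is undefined there are no large gaps, and we are done.

A large gap satisfies $g_J\le\varepsilon x$, $\gamma\le\varepsilon x$ and $(nK(x))^{-1/2}\le\varepsilon$. Theorem 1(a) and (b) give
$$\int_{x>x^\circ}\kappa\,dF\le(1+O(\varepsilon))Vs,\qquad \int_{x>x^\circ}\alpha\kappa\,dF\le CVs.\tag{12}$$
Let $\sum'$ denote summation over arms $i\le Q$ with large gaps. In each term $\ell$ is the label of Arm $i$, and $W_j,S_j,\delta_j$ have their values at the start of that arm. By (2) and (12), $E\sum'1\le CV$. By Lemma 1(iii), it remains to prove
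$$E{\sum}'\kappa(g_\ell)\ln(1/\delta_\ell)\le V\{(1+O(\varepsilon))L(r/\bar V)+C\}.\tag{13}$$

Put $v_j=\max(V,1/g_j)$. Since $1\le1/g_j\le n/(Br)\le r$, we have $\bar V\le v_j\le r$. The bound on the slope of $\ln\phi$ gives $\ln\phi(S_j)\le\ln\phi(v_j)+2S_j/v_j$. Since $W_j\ge1/g_j$, we also have $\ln(v_j/W_j)\le\ln^+(V/W_j)$. With the weights $w_j$ of Theorem 1, it follows that
$$\ln\frac1{\delta_j}\le\Gamma+\ln\frac1{w_j}+\ln^+\frac{w_jV}{W_j}+\frac{2S_j}{v_j},\tag{14}$$
where
$$\Gamma=\ln B+(1+\varepsilon)\ln\{2+\ln(r/\bar V)\}\le(1+\varepsilon)L(r/\bar V)+C.$$
We bound the contribution of each term of (14) to (13).

*First term.* By Lemma 1(ii), (12) and $EQ\le1/s$, it contributes at most $(1+O(\varepsilon))\Gamma V$.

*Second term.* By Theorem 1(c), Lemma 1(ii) and (12), it contributes at most
$$Cs^{-1}\int_{x>x^\circ}(1+\alpha)\kappa\,dF\le CV.$$

*Third term.* The $m$th arm to receive label $j$ started with $W_j=m/g_j$. Since $\sum_{m\ge1}\ln^+(y/m)\le y$, the contribution on every sample path is at most
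$$\sum_j\frac1{g_j}\sum_{m\ge1}\ln^+\frac{w_jVg_j}m\le\sum_jw_jV\le V.$$

*Fourth term.* For Arm $i$, with label $\ell_i$, put $\xi_i=\min\{1,1/(Vg_{\ell_i})\}$. At the start of Arm $i$, simultaneously for all $j$,
$$S_j/v_j\le Z_i:=\frac{\theta}{\theta-1}+\sum_{m<i}\xi_m.$$
As $r/n\ge\max(2\gamma,n^{-1/2})$, Lemma 1(ii), (2) and (8) bound the conditional mean of $\xi_i$ by
$$F(r/n)+\frac CV\int_{x>r/n}\frac{dF(x)}x\le Cs.$$
Thus $E\sum_{m\le Q}\xi_m\le C$. Conditioning on the history through Arm $m$, we obtain
$$E\sum_{i\le Q}Z_i\le\frac Cs+E\sum_{m\le Q}\xi_m(Q-m)\le\frac Cs+\frac1sE\sum_{m\le Q}\xi_m\le\frac Cs.$$
The variable $Z_i$ is determined before Arm $i$ starts. By Lemma 1(ii) and (12), the conditional mean of $\kappa(g_{\ell_i})1\{x_i>x^\circ\}$ is at most $CVs$. So the fourth term contributes at most $CV$. This proves (13). $\square$

To dispense with a correct choice of $r$, define the *restarted screening strategy*. In phase $k=0,1,\dots$ it follows the $r_k$-screening strategy, where $r_k=2^k\sqrt n$, using new arms and new label counts. The phase ends when the deficit accumulated over all its trials reaches $Mr_k$, or when the horizon arrives. The constant $M$ is chosen in the next proof.

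**THEOREM 3.** *For $b\in(0,1)$ and $\varepsilon>0$ there is a constant $C$ with the following property. For every $n$, a nonrecalling strategy depending only on $n$, $b$ and $\varepsilon$ satisfies (1) for every distribution $F$ on $[0,b]$.*

**PROOF.** If $V=V_n(F)=0$, all gaps vanish and there is nothing to prove. Otherwise use restarted screening.

Within a phase, the deficit minus the sum of the gaps over the trials is a martingale whose variance is at most $n/4$. So the conditional regret of phase $k$, given that it starts, is at most $Mr_k+1$.

If $r_k\ge2V$, this conditional regret is also bounded by Theorem 2, and hence by $C_1r_k$ with $C_1$ independent of $M$. For the deficit to reach $Mr_k$, either the sum of the gaps or the martingale must reach $Mr_k/2$. By the inequalities of Markov and Doob, phase $k+1$ therefore starts with conditional probability at most $2C_1/M+1/M^2$. Choose $M$ to make this at most $\zeta=\varepsilon/10$.

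If $V>\sqrt n/2$, let $k_0$ be the least $k$ with $r_k\ge2V$. Then $r_{k_0}\le4V$, and the regret is at most
$$(M+1)\Big\{\sum_{k\le k_0}r_k+r_{k_0}\sum_{m\ge1}(2\zeta)^m\Big\}\le CV.$$

If $V\le\sqrt n/2$, Theorem 2 applies to every phase. Since $L(2^kz)\le L(z)+k$, the regret is at most
$$V\sum_{k\ge0}\zeta^k\big\{(1+O(\varepsilon))L(\sqrt n/\bar V)+C4^k\big\}\le V\big\{(1+O(\varepsilon))L(\sqrt n/\bar V)+C\big\}.$$
Replacing $\varepsilon$ by a smaller value gives (1). $\square$

Suppose now that $F$ is itself drawn from a prior $\Pi$. By de Finetti's theorem, this covers every infinite exchangeable sequence of success probabilities in $[0,b]$. The least attainable regret $V_n(\Pi)$ is at least $\int V_n(F)\,d\Pi$. Since $VL(\sqrt n/\bar V)\le\min\{\sqrt n,VL(n)\}$, averaging (1) gives the following.

**COROLLARY 1.** *For every $\Pi$, the strategy of Theorem 3 has regret at most*
$$\min\Big[C\{V_n(\Pi)+\sqrt n\},\ \{(1+\varepsilon)L(n)+C\}V_n(\Pi)\Big].$$

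## 4. Two-point prior distributions.

Can the iterated logarithm be avoided? It cannot, even when almost all arms have gap 0 and the others share one gap. The first inferior arm must be recognized before there has been any chance to learn its scale.

**THEOREM 4.** *Fix $b,\varepsilon\in(0,1)$. Suppose $r\ge1$ and $z=\sqrt n/r$ is large enough in terms of $b$ and $\varepsilon$. There are two-point distributions $F_1,\dots,F_m$, with $|V_n(F_j)/r-1|\le\varepsilon$, such that every strategy $\sigma$ satisfies*
$$R_n(\sigma,F_j)>(1-\varepsilon)\,r\ln\ln z$$
*for all but at most $\varepsilon m$ values of $j$.*

**PROOF.** All asymptotics are as $z\to\infty$, uniformly in $r$, $j$ and $\sigma$. Write $L=\ln\ln z$ and $H=L^3$. Put
$$y_j=r^{-1}z^{-1/3}H^{-2j},\qquad T_j=1/K(y_j),\qquad \eta_j=r/\kappa(y_j),$$
for $1\le j\le m$, where $m$ is the largest index with $y_m\ge r^{-1}z^{-2/3}$. Then
$$m=(\ln z)^{1-o(1)},\qquad \eta_j=O(z^{-1/3}),\qquad T_j=O(nz^{-2/3}),\qquad T_{j+1}/T_j\sim H^4.$$
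Let $F_j$ put mass $\eta_j$ at $y_j$ and the rest at 0.

*The Bayes regret.* Knowing $j$, discard an arm when the log likelihood ratio of gap $y_j$ against gap 0 reaches $a$. Here $a\to0$ and $y_j/a\to0$. An arm with gap 0 is kept forever with probability at least $1-e^{-a}$. By Wald's identity, an inferior arm is used on average at most $(a+O(y_j))T_j$ times. Thus
$$V_n(F_j)\le\frac{\eta_jy_jT_j(a+O(y_j))}{(1-\eta_j)(1-e^{-a})}=(1+o(1))r.\tag{15}$$
In particular $V_n(F_j)/n=o(y_j)$. Theorem 1(a) and (b) then give $V_n(F_j)\ge(1-o(1))r$.

*Information bounds.* Fix $\sigma$ and put $\rho=(1-\varepsilon)L$. Call $j$ *cheap* if $R_n(\sigma,F_j)\le\rho r$. For cheap $j$, the expected number of trials on inferior arms is at most $\rho\eta_jT_j$.

Let $\mathbf P_j$ be the law of the history under $F_j$, and $\mathbf P_0$ its law when all gaps are 0. Conditioning on the gaps and using convexity, the divergence of $\mathbf P_j$ from $\mathbf P_0$ is at most $\rho\eta_j$. Pinsker's inequality gives
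$$\|\mathbf P_j-\mathbf P_0\|_{\rm TV}\le z^{-1/7}\qquad(j\text{ cheap}).\tag{16}$$

Under $F_j$, define measures
$$\mu_j(A)=\sum_{i\le n}P(N_i\in A\mid x_i=y_j),\qquad \nu_j(A)=\sum_{i\le n}P(N_i\in A\mid x_i=0).$$
The expected number of arms with $N_i\in A$ is $\eta_j\mu_j(A)+(1-\eta_j)\nu_j(A)$. Apply Wald's inequality to each arm, treating the other arms as auxiliary randomness, and sum by subadditivity. For cheap $j$ this gives
$$\int s\,\mu_j(ds)\le\rho T_j,\qquad h(\mu_j(A),\nu_j(A))\le\rho.\tag{17}$$
In the reverse direction, stopping each arm after at most $\lfloor t\rfloor$ trials, it gives
$$\Big(\sqrt{\mu_j(t,\infty)}-\sqrt{\nu_j(t,\infty)}\Big)^2\le\frac C{T_j}\int\min(s,t)\,\nu_j(ds).\tag{18}$$
Relations (16)–(18) remain true if the whole experiment is halted at a stopping time.

*Few arms are used for long.* We may suppose that some index is cheap. Let $j_0$ be the least such index, and put
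$$T=\lceil T_{j_0}\rceil,\qquad \Lambda=\lceil L^2\rceil,\qquad Y=\sum_i\min(N_i,T).$$
By (4) and (17), $\nu_{j_0}(s,\infty)\le2\mu_{j_0}(s,\infty)+2\rho$. Summing over integers $0\le s<T$ shows that $\mathbf E_{j_0}Y\le5\rho T$. By Markov's inequality and (16), $\mathbf P_j(Y\ge\Lambda T)=o(1)$ for every cheap $j$.

From now on, halt the experiment if the running value of $Y$ reaches $\Lambda T$. Then at most $\Lambda$ arms have $N_i\ge T$, and
$$\sum_i\min(N_i,t)\le\Lambda t\qquad(t\ge T).\tag{19}$$

*Counting cheap indices.* Let $j>j_0$ be cheap, and put $t=T_j/H$. Then $T\le t<n/\Lambda$. Unless the experiment is halted, (19) forces some $N_i>t$. Therefore
$$\eta_j\mu_j(t,\infty)+(1-\eta_j)\nu_j(t,\infty)\ge1-o(1).$$
By (19), the right side of (18) is $O(\Lambda/H)=o(1)$. Hence $\mu_j(t,\infty)\ge1-o(1)$. Also $\mu_j(HT_j,\infty)\le\rho/H=o(1)$. The interval $A_j=(T_j/H,HT_j]$ thus has $\mu_j(A_j)\ge1-o(1)$, and (5) and (17) yield
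$$\nu_j(A_j)\ge e^{-(1+o(1))\rho}=(\ln z)^{-1+\varepsilon+o(1)}.$$

Let $X_j\le\Lambda$ count the arms with $N_i\in A_j$. By (16),
$$\mathbf E_0X_j\ge(1-\eta_j)\nu_j(A_j)-\Lambda z^{-1/7}\ge(\ln z)^{-1+\varepsilon+o(1)}.$$
The intervals $A_j$ with $j>j_0$ are disjoint and lie above $T$, so $\sum_{j>j_0}X_j\le\Lambda$. Consequently there are at most $(\ln z)^{1-\varepsilon+o(1)}=o(m)$ cheap indices. $\square$

Theorem 3 and the case $r=1$ of Theorem 4 determine the worst-case cost of not knowing $F$.

**COROLLARY 2.** *For every $b\in(0,1)$, as $n\to\infty$,*
$$\inf_\sigma\ \sup_{F:\,V_n(F)>0}\frac{R_n(\sigma,F)}{V_n(F)}\sim\ln\ln n.$$
*The same is true if the infimum is restricted to nonrecalling strategies.*

The distributions in Theorem 4 vary with $n$. The next theorem shows that the same loss occurs, along a subsequence, for a fixed distribution.

**THEOREM 5.** *Fix $b\in(0,1)$. For every sequence of strategies $\sigma_n$ there is an $F$ on $[0,b]$ with*
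$$\limsup_{n\to\infty}\frac{R_n(\sigma_n,F)}{V_n(F)\ln\ln n}\ge1.$$

**PROOF.** Call $F$ *separated* if it has mass $\lambda>0$ at 0 and its remaining part is $(1-\lambda)G$, with $G$ supported on $[g,b]$ for some $g>0$. Fix such an $F$ and $\varepsilon\in(0,1)$. We claim that for all large $n$ there is a separated $F'$, at total variation distance $o(1)$ from $F$, with
$$R_n(\sigma_n,F')>(1-\varepsilon)V_n(F')\ln\ln n.\tag{20}$$

Take the distributions $F_j$ of Theorem 4, with $\varepsilon/2$ in place of $\varepsilon$, horizon $\lfloor n/2\rfloor$ and $r=n^{1/4}$. Put $F'_j=\lambda F_j+(1-\lambda)G$.

Define a strategy $\sigma'$ that simulates $\sigma_n$. Each new arm is real with probability $\lambda$ and is otherwise simulated from $G$. Stop after $\lfloor n/2\rfloor$ real trials. If the simulation ends first, finish arbitrarily. In that case more than $n/2$ simulated trials had gap at least $g$, while the added trials have gap at most $y_j\le g$. Thus
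$$R_n(\sigma_n,F'_j)\ge R_{\lfloor n/2\rfloor}(\sigma',F_j),$$
and for some $j$ the right side is at least $(1-\varepsilon/2-o(1))\,r\ln\ln n$.

A decision maker who knows $F'_j$ can try each arm $\lceil\ln^2n\rceil$ times and discard it if its average deficit exceeds $g/2$. Arms from $G$ pass with probability $o(1/n)$, and arms with gap 0 pass with probability $1-o(1)$. Apply the rule of (15), with $a=1/\ln n$, to the arms that pass. The expected number of arms is at most $(1+o(1))/(\lambda a)$, and the regret per arm is at most $(1+o(1))\lambda ra+O(\ln^2n)$. Hence $V_n(F'_j)\le(1+o(1))r$, which proves (20).

For fixed $n$, both sides of (20) are continuous in total variation. Apply the claim repeatedly with $\varepsilon\to0$. This gives horizons tending to infinity and nested closed balls, with radii tending to 0, on which the corresponding inequalities (20) hold. The common point of the balls is the required distribution. $\square$

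## 5. Unknown upper endpoint.

Finally, suppose that $b$ is not supplied, and measure regret from the true upper endpoint of the success probabilities, now allowed to be 1. The loss then becomes polynomial. Obstructions of this kind are known [Hadiji (2019); Zhu and Nowak (2020)], and we include the short argument for the present criterion.

**THEOREM 6.** *For every $n$ and every strategy, there is a distribution of success probabilities under which its regret is at least $\sqrt n/64$ times the Bayes regret, and the latter is positive.*

**PROOF.** First let the success probabilities be 0 or $1/2$ with equal probability. Trying arms once each and keeping the first that succeeds has regret at most 1. So we may assume that the given strategy has regret at most $\sqrt n$. The first trial of a new arm costs $1/4$ on average. Hence the number $A$ of arms used has $EA\le4\sqrt n$.

Now replace each arm independently, with probability $\lambda=1/(2\sqrt n)$, by one that never fails. Switching after every failure has regret at most $2\sqrt n$. By Jensen's inequality, the given strategy meets no replaced arm with probability
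$$E(1-\lambda)^A\ge(1-\lambda)^{2/\lambda}\ge1/16.$$
Its regret is therefore at least $n/32$. $\square$
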